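\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\meas}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\tI}{\mathrm{I}}
\newcommand{\wh}{\widehat}

\title{A One-Step Proof of the Self-Normalized Bound for\\ Functional Linear Regression of CDFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge regression can learn a context-dependent cumulative distribution function (CDF) that is a mixture of $d$ known ones. Zhang, Makur, and Azizzadenesheli bounded its error, uniformly in time and under adversarial contexts, by integrating a family of supermartingales against a Gaussian measure. We prove their theorem, with the same hypotheses and constants, by examining a single update of the error. In coordinates where the current regularized Gram matrix is the identity, the update is controlled by Hoeffding's lemma and the inequality $1+h\le 1/(1-h)$. No mixture, Gaussian integral, or regret bound is needed. The resulting inequality is stronger than the original one. It also yields the corresponding bounds for the unregularized estimator, random designs, mismatched models, and infinite dimensional parameters.
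\end{abstract}

\section{Introduction}

Many measures of risk are functionals of a CDF, so a decision maker who observes side information would like to estimate the CDF of the outcome in every context at once. \citet{zma} studied this task when the unknown CDF is a convex combination of $d$ known contextual CDFs. Their main result, Theorem~1 of that paper, is a confidence ellipsoid for the weights. It holds at all sample sizes simultaneously, even if the contexts are chosen adaptively, and it gives the rate $\widetilde O(\sqrt{d/n})$ for well-conditioned designs.

Their proof uses the method of mixtures. It constructs a supermartingale for every direction in $\R^d$, checks joint measurability, and integrates the family against a Gaussian density. It then evaluates the integral by completing a square and estimates the regularization bias separately. This method is designed for noise that is only known to be sub-Gaussian in each direction. In CDF regression the noise is a difference of two CDFs, and so is bounded. We show that this permits a direct argument.

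\paragraph{Contributions.}
We give a short proof of the main theorem of \citet{zma}; it is contained in Appendix~\ref{app:main}. Like the original, it uses Hoeffding's lemma, Ville's inequality, and the AM--GM inequality. The mixture and the bias estimate are replaced by one change of coordinates and the inequalities $1+h\le(1-h)^{-1}$ and $1-h\le e^{-h}$. The proof gives a sum of leverages in place of the usual log-determinant. This sum is never larger and can be bounded independently of $d$ in some designs. The same lemma also replaces the vector Bernstein and matrix Hoeffding inequalities that \citet{zma} invoke for the unregularized estimator and for random designs. We do not revisit their lower bounds or their burn-in-free estimator.

\paragraph{Related works.}
The mixture proof descends from \citet{dkl} and \citet{aps}. To our knowledge it is the shortest previous route to the theorem. A second route passes through online learning. \citet{cqrz} combine a deterministic regret bound with an exponential supermartingale, and connect the log-determinant inequality with the forecaster of \citet{vovk} and \citet{aw}. They consider scalar responses, for which each observation changes the Gram matrix by a matrix of rank one. In CDF regression the change can have any rank.

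Following the normalized error one observation at a time is an old idea. \citet{lw} used it for asymptotic bounds, and their argument already absorbs a cross term into a negative drift and bounds a sum of leverages by a log-determinant. \citet{dhk} and \citet{zgs} obtained finite-sample bounds from such recursions with Freedman's inequality, at the cost of larger constants and extra logarithms.

Closest to our argument is that of \citet{mgr}, who treat scalar noise in the same coordinates that we use. They apply an inequality of \citet{pinelis} to the hyperbolic cosine of the norm, and discard the decrease of the norm caused by the growth of the Gram matrix. Their bound has a tuning parameter, and after tuning the leverage sum multiplies $\log(1/\delta)$. We exponentiate the squared norm and keep the decrease, so that these two terms add, as the theorem requires. \citet{janz} also verifies a supermartingale property one step at a time, for increments of arbitrary rank. His potential is of Bennett type and is handled by a second-order expansion and an interpolation argument.

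Thus the recursive strategy, the coordinates, and the determinant estimate all have precedents. Our contribution is the one-line estimate \eqref{eq:step}, which turns them into a proof with the exact constants in any rank.

\paragraph{Outline.}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:upper} states the main theorem and its finite dimensional consequences. Sections~\ref{sec:mis} and~\ref{sec:inf} treat mismatched and infinite dimensional models, and Section~\ref{sec:conc} concludes. The appendices contain complete proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_A^2=u^\top Au$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $\mu_{\min}$ and $\mu_{\max}$ are the extreme eigenvalues. The CDF of a point mass at $y$ is $\tI_y(t):=\mathbf 1\{y\le t\}$.

\paragraph{Problem setup.}
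Let $\mathcal X$ be a Polish space of contexts. We are given a measurable map $\Phi:\mathcal X\times\R\to[0,1]^d$ such that, for every $x$, each coordinate of $\Phi(x,\cdot)$ is the CDF of a law on a Borel set $S\subseteq\R$. The outcome in context $x$ has CDF
\begin{equation}\label{eq:model}
F(x,t)=\theta_*^\top\Phi(x,t),
\end{equation}
where $\theta_*$ is an unknown probability vector. For data $(x^{(j)},y^{(j)})_{j\ge1}$, put $\Phi_j:=\Phi(x^{(j)},\cdot)$. Let $\F_n$ be generated by the first $n$ pairs together with $x^{(n+1)}$. We use the two sampling schemes of \citet{zma}.
\begin{itemize}
\item \textbf{Scheme I (Adversarial).} Each context may depend on the past in any way. The only requirement is that $\mathbb P(y^{(n)}\le t\mid\F_{n-1})=F(x^{(n)},t)$ for all $n$ and $t$. Fixed designs are a special case.
\item \textbf{Scheme II (Random).} In addition, the pairs $(x^{(j)},y^{(j)})$ are independent.
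\end{itemize}

\paragraph{Probabilistic tools.}
We use two textbook facts about real random variables.
\begin{itemize}
\item \emph{Hoeffding's lemma} \citep{hoeffding}. If $\xi$ is bounded, $\E[\xi\mid\mathcal G]=0$, and $\xi^2\le c$ for a $\mathcal G$-measurable $c$, then $\E[e^{\xi}\mid\mathcal G]\le e^{c/2}$.
\item \emph{Ville's inequality} \citep{ville}. If $(M_n)_{n\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\exists n: M_n\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.
\end{itemize}

\section{Upper bounds on estimation error}\label{sec:upper}

We recall the estimator in Section~\ref{sec:est} and state its guarantees in Section~\ref{sec:bounds}.

\subsection{Ridge regression estimator}\label{sec:est}

Fix any probability measure $\meas$ on $S$ and any $\lambda>0$. After $n$ observations, $\wh\theta_\lambda$ minimizes
\[
\sum_{j=1}^n\int_S\big(\tI_{y^{(j)}}-\theta^\top\Phi_j\big)^2d\meas+\lambda\|\theta\|^2
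\]
over $\theta\in\R^d$. Define
\[
G_j:=\int_S\Phi_j\Phi_j^\top d\meas,\qquad U_n:=\sum_{j=1}^nG_j,\qquad A_n:=\lambda I+U_n .
\]
The matrix $A_n$ is called $U_n(\lambda)$ by \citet{zma}. Setting the gradient to zero gives
\begin{equation}\label{eq:normal}
A_n\wh\theta_\lambda=\sum_{j=1}^n\int_S\tI_{y^{(j)}}\Phi_j\,d\meas .
\end{equation}
When $U_n$ is invertible, the same equation with $\lambda=0$ defines $\wh\theta_0$.

\subsection{Self-normalized bounds}\label{sec:bounds}

Define the \emph{leverage} of the $j$th observation by
\begin{equation}\label{eq:rho}
\rho_j:=\mu_{\max}\big(A_j^{-1/2}G_jA_j^{-1/2}\big).
\end{equation}
It is the largest fraction of $A_j$, over all directions, that is due to this observation.

\begin{theorem}[Adversarial contexts]\label{thm:main}
Let the data follow Scheme~I and \eqref{eq:model}, and let $\lambda>0$ and $\delta\in(0,1)$. There is an event of probability at least $1-\delta$ on which, for every $n\ge1$,
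\begin{equation}\label{eq:strong}
\|\wh\theta_\lambda-\theta_*\|_{A_n}^2\le\lambda\|\theta_*\|^2+\sum_{j=1}^n\rho_j+2\log\frac1\delta .
\end{equation}
Moreover, $\sum_{j=1}^n\rho_j\le d\log(1+n/\lambda)$ always holds. Hence, on the same event, for every $n\ge1$,
\begin{equation}\label{eq:zma}
\|\wh\theta_\lambda-\theta_*\|_{A_n}\le\varepsilon_\lambda(n,d,\delta):=\sqrt{d\log(1+n/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,\|\theta_*\| .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Inequality \eqref{eq:zma} is exactly Theorem~1 of \citet{zma}, and it includes their fixed design result. If $\mu_{\min}(U_n)$ grows linearly in $n$, it gives $\|\wh\theta_\lambda-\theta_*\|=\widetilde O(\sqrt{d/n})$.

The idea is that a new observation affects the squared error in two ways. Choose coordinates in which $A_n=I$, so that $A_{n-1}=I-H$ for a matrix $H$ known before $y^{(n)}$ is drawn. The squared error then moves from $z^\top(I-H)^{-1}z$ to $\|z+v\|^2$, where $z$ is also known and $v$ is centered noise. The change of norm lowers it by at least $z^\top Hz$. By Hoeffding's lemma, the cross term $2z^\top v$ costs at most $z^\top Hz$ on the exponential scale. These two effects cancel, and what remains is $\|v\|^2\le\rho_n$.

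Inequality \eqref{eq:strong} improves \eqref{eq:zma} in two respects. First, the bias sits under the square root, as is known to be possible in scalar regression \citep{flynn,kkmm}. Second, the leverage sum can be much smaller than a log-determinant. If all contexts coincide, then $G_j=G_1$ and $\rho_j\le1/j$. The sum is then at most $1+\log n$ for every $d$ and $\lambda$, whereas $\log\det(A_n/\lambda)$ grows like $\operatorname{rank}(G_1)\log n$.

The next two results come from the lemma behind Theorem~\ref{thm:main}. Write $s_\delta:=\sqrt{2\log(1/\delta)}$.

\begin{proposition}[Unregularized estimator]\label{prop:unreg}
Let the data follow Scheme~I and \eqref{eq:model}, and fix $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either $U_n$ is singular or
\[
\|\wh\theta_0-\theta_*\|_{U_n}\le(1+s_\delta)\sqrt{nd/\mu_{\min}(U_n)} .
\]
\end{proposition}

\begin{corollary}[Random contexts]\label{cor:random}
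Let the data follow Scheme~II and \eqref{eq:model}, with $\mu_{\min}(\E G_j)\ge\sigma_{\min}>0$ for all $j$, and put $\Sigma_n:=\E U_n$. Fix $\lambda>0$, $\delta\in(0,1/2)$, and $n\ge32d^2\sigma_{\min}^{-2}\log(1/\delta)$. Each of the bounds
\[
\|\wh\theta_\lambda-\theta_*\|_{\Sigma_n}\le\sqrt2\,\varepsilon_\lambda(n,d,\delta),\qquad
\|\wh\theta_0-\theta_*\|_{\Sigma_n}\le2(1+s_\delta)\sqrt{d/\sigma_{\min}}
\]
holds with probability at least $1-2\delta$.
\end{corollary}

Both are proved in Appendix~\ref{app:more}. They imply Proposition~2, Theorem~4, and Proposition~5 of \citet{zma}. The unregularized bounds have smaller constants than theirs, and the sample size condition has $\log(1/\delta)$ in place of $\log(d/\delta)$.

\section{Mismatched model}\label{sec:mis}

Suppose now that the true CDF is $F(x,t)=\theta_*^\top\Phi(x,t)+e(x,t)$ for a measurable error term $e$. Put $E_n:=\sum_{j=1}^n\int_Se(x^{(j)},\cdot)\Phi_j\,d\meas$.

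\begin{corollary}[Adversarial contexts with mismatch]\label{cor:mis}
Let the data follow Scheme~I with this $F$, and let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every $n\ge1$,
\[
\|\wh\theta_\lambda-\theta_*\|_{A_n}\le\varepsilon_\lambda(n,d,\delta)+\|E_n\|/\sqrt\lambda .
\]
\end{corollary}

This is Theorem~10 of \citet{zma}. The proof, in Appendix~\ref{app:mis}, adds one triangle inequality to that of Theorem~\ref{thm:main}.

\section{Infinite dimensional model}\label{sec:inf}

Let the basis CDFs $\Phi(x,\omega,\cdot)$ be indexed by $\omega$ in a finite measure space $(\Omega,\fn)$, with $\Phi$ jointly measurable. Let $(e_i)$ be a countable orthonormal basis of $L^2(\Omega,\fn)$, and let $\sigma=(\sigma_i)$ be a bounded real sequence. Define
\[
\|\theta\|_\sigma^2:=\sum_i\langle e_i,\theta\rangle^2/\sigma_i^2,\qquad
\mathcal H_\sigma:=\{\theta\in L^2(\Omega,\fn):\|\theta\|_\sigma<\infty\}.
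\]
If $\sigma_i=0$, we require $\langle e_i,\theta\rangle=0$ and omit the index $i$. The model is $F(x,t)=\langle\theta_*,\Phi(x,\cdot,t)\rangle$ for a probability density $\theta_*\in\mathcal H_\sigma$. Writing $\Phi_j(t):=\Phi(x^{(j)},\cdot,t)$, let $\wh\theta_\sigma$ minimize
\[
\sum_{j=1}^n\int_S\big(\tI_{y^{(j)}}-\langle\theta,\Phi_j\rangle\big)^2d\meas+\|\theta\|_\sigma^2
\]
over $\mathcal H_\sigma$. The Gram operator is $U_n\theta:=\sum_{j=1}^n\int_S\langle\theta,\Phi_j\rangle\Phi_j\,d\meas$, and errors are measured by $\|\theta\|_{U_{n,\sigma}}^2:=\langle\theta,U_n\theta\rangle+\|\theta\|_\sigma^2$.

\begin{theorem}[Adversarial contexts in infinite dimensions]\label{thm:inf}
Let the data follow Scheme~I with this $F$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for every $n\ge1$,
\begin{equation}\label{eq:inf}
\|\wh\theta_\sigma-\theta_*\|_{U_{n,\sigma}}^2\le\|\theta_*\|_\sigma^2+\sum_i\log\big(1+\sigma_i^2\langle e_i,U_ne_i\rangle\big)+2\log\frac1\delta .
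\end{equation}
\end{theorem}

The series converges, since $\sum_i\langle e_i,U_ne_i\rangle\le n\,\fn(\Omega)$ by Bessel's inequality. Taking square roots gives both bounds in Theorem~19 of \citet{zma}. That theorem also assumes that $\sum_i|\sigma_i|<\infty$, and that $U_ne_i=\lambda_ie_i$ with $\lambda_i\sigma_i^2<1$ for all $i$. None of these assumptions is needed here.

The proof, in Appendix~\ref{app:inf}, applies the finite dimensional lemma to the first $m$ coordinates and lets $m$ grow. We take this truncation from \citet{wwr}. It could equally be combined with a mixture proof.

\section{Conclusion}\label{sec:conc}

The self-normalized bound for CDF regression follows from expanding one square in suitable coordinates. The argument is short because the noise is bounded, and it does not reprove the sub-Gaussian inequality of \citet{aps}. Indeed, the leverage bound fails for sub-Gaussian increments. In the notation of Lemma~\ref{lem:key} below, take $V_1\sim N(0,I)$, $G_1=I$, $\lambda=1$, and $Z_0=0$. Then $\rho_1=1/2$, while $\|Z_1\|_{A_1^{-1}}^2$ concentrates near $d/2$.

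\appendix

\section{Proofs for the finite dimensional model}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We state the one-step argument as a lemma so that it can be reused.

\begin{lemma}\label{lem:key}
Let $(V_n)_{n\ge1}$ be bounded martingale differences in $\R^d$ for a filtration $(\F_n)$. Let $G_n$ be $\F_{n-1}$-measurable symmetric matrices with $V_nV_n^\top\preceq G_n$. Fix $\lambda>0$, $\delta\in(0,1)$, and $Z_0\in\R^d$. Put $A_n:=\lambda I+\sum_{j\le n}G_j$ and $Z_n:=Z_0+\sum_{j\le n}V_j$, and define $\rho_n$ by \eqref{eq:rho}. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:key}
\|Z_n\|_{A_n^{-1}}^2\le\frac{\|Z_0\|^2}{\lambda}+\sum_{j=1}^n\rho_j+2\log\frac1\delta\qquad\text{for all }n\ge1 .
\end{equation}
Moreover, $\sum_{j=1}^n\rho_j\le\log\det(A_n/\lambda)$.
\end{lemma}

\begin{proof}
Write $Q_n:=\|Z_n\|_{A_n^{-1}}^2$. Fix $n\ge1$ and set
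\[
z:=A_n^{-1/2}Z_{n-1},\qquad v:=A_n^{-1/2}V_n,\qquad H:=A_n^{-1/2}G_nA_n^{-1/2}.
\]
Then $z$ and $H$ are $\F_{n-1}$-measurable, $\E[v\mid\F_{n-1}]=0$, and $vv^\top\preceq H$. In particular, $\|v\|^2\le\rho_n$ and $(z^\top v)^2\le z^\top Hz$. Since $I-H=A_n^{-1/2}A_{n-1}A_n^{-1/2}$, the eigenvalues of $H$ lie in $[0,1)$ and
\[
Q_{n-1}=z^\top(I-H)^{-1}z,\qquad Q_n=\|z+v\|^2\le\|z\|^2+2z^\top v+\rho_n .
\]
Apply Hoeffding's lemma to $z^\top v$, and then $1+h\le(1-h)^{-1}$ to the eigenvalues of $H$:
\begin{equation}\label{eq:step}
\E\big[e^{Q_n/2}\mid\F_{n-1}\big]\le e^{(z^\top(I+H)z+\rho_n)/2}\le e^{(Q_{n-1}+\rho_n)/2}.
\end{equation}
As $\rho_n$ is $\F_{n-1}$-measurable, $\exp\{\frac12(Q_n-Q_0-\sum_{j\le n}\rho_j)\}$ is therefore a nonnegative supermartingale starting at $1$. Ville's inequality gives \eqref{eq:key}. Finally,
\[
\det A_{n-1}/\det A_n=\det(I-H)\le1-\rho_n\le e^{-\rho_n},
\]
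and multiplying these inequalities over successive steps gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\begin{equation}\label{eq:V}
V_n:=\int_S\big(\tI_{y^{(n)}}-F(x^{(n)},\cdot)\big)\Phi_n\,d\meas .
\end{equation}
At each $t$, the factor in parentheses lies in $[-1,1]$ and has mean zero given $\F_{n-1}$. So the $V_n$ are bounded martingale differences, and Jensen's inequality gives $(u^\top V_n)^2\le\int_S(u^\top\Phi_n)^2d\meas=u^\top G_nu$ for all $u$. Thus Lemma~\ref{lem:key} applies, and we take $Z_0=-\lambda\theta_*$.

By \eqref{eq:model} and \eqref{eq:normal}, $A_n(\wh\theta_\lambda-\theta_*)=Z_n$, so \eqref{eq:key} is \eqref{eq:strong}. The diagonal entries of $A_n$ are at most $\lambda+n$, so the AM--GM inequality for its eigenvalues gives $\det(A_n/\lambda)\le(1+n/\lambda)^d$. This bounds $\sum_{j\le n}\rho_j$ as claimed, and \eqref{eq:zma} follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$.
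\end{proof}

\subsection{Proofs of Proposition~\ref{prop:unreg} and Corollary~\ref{cor:random}}\label{app:more}

Lemma~\ref{lem:key} contains a vector Azuma--Hoeffding inequality of a familiar kind \citep[cf.][]{pinelis}. Let $(D_j)$ be martingale differences in a Euclidean space with $\|D_j\|\le b$, where $b>0$. Fix $n$ and write $s=s_\delta$. Apply the lemma to $(D_j)$ with matrices $b^2I$, with $Z_0=0$, and with $\lambda=nb^2/s$. Each leverage is at most $b^2/\lambda=s/n$. So, with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\Big\|\sum_{j=1}^nD_j\Big\|^2\le nb^2(1+1/s)(s+s^2)=nb^2(1+s)^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:unreg}]
Let $W_n:=\sum_{j\le n}V_j$, with $V_j$ as in \eqref{eq:V}. If $U_n$ is invertible, then $U_n(\wh\theta_0-\theta_*)=W_n$, and hence $\|\wh\theta_0-\theta_*\|_{U_n}^2\le\|W_n\|^2/\mu_{\min}(U_n)$. Since $\|V_j\|\le\sqrt d$, the claim follows from \eqref{eq:azuma}.
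\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
The matrices $D_j:=G_j-\E G_j$ are independent and centered. Their entries lie in $[-1,1]$, so their Frobenius norms are at most $d$. The hypotheses give $s>1$ and $\sqrt n\ge4ds/\sigma_{\min}$. By \eqref{eq:azuma}, with probability at least $1-\delta$,
\[
\|U_n-\Sigma_n\|_{\mathrm F}\le2sd\sqrt n\le n\sigma_{\min}/2 .
\]
Since $\Sigma_n\succeq n\sigma_{\min}I$, on this event $A_n\succeq U_n\succeq\frac12\Sigma_n\succeq\frac12n\sigma_{\min}I$. Intersecting it with the event of Theorem~\ref{thm:main} gives the first bound. Intersecting it with the event of Proposition~\ref{prop:unreg} gives the second.
\end{proof}

\section{Proof for the mismatched model}\label{app:mis}

\begin{proof}[Proof of Corollary~\ref{cor:mis}]
Define $V_n$ by \eqref{eq:V} with the true $F$, and take $Z_0=-\lambda\theta_*$. Our verification of the hypotheses of Lemma~\ref{lem:key} and our determinant bound did not use \eqref{eq:model}. Hence, with probability at least $1-\delta$, $\|Z_n\|_{A_n^{-1}}\le\varepsilon_\lambda(n,d,\delta)$ for all $n$. Equation \eqref{eq:normal} now gives $A_n(\wh\theta_\lambda-\theta_*)=Z_n+E_n$. The claim follows from the triangle inequality and $\|E_n\|_{A_n^{-1}}\le\|E_n\|/\sqrt\lambda$.
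\end{proof}

\section{Proof for the infinite dimensional model}\label{app:inf}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
The map $u\mapsto\theta=\sum_i\sigma_iu_ie_i$ is an isometry from $\ell^2$ onto $\mathcal H_\sigma$. Let $u_*$ correspond to $\theta_*$. We have $\langle\theta,\Phi_j(t)\rangle=\langle u,\psi_j(t)\rangle$, where
\[
\psi_j(t):=\big(\sigma_i\langle e_i,\Phi_j(t)\rangle\big)_i,\qquad\|\psi_j(t)\|^2\le\fn(\Omega)\sup_i\sigma_i^2 .
\]
Define $G_j$, $V_j$, $A_n$, and $Z_n$ as in finite dimensions, with $\psi_j$ in place of $\Phi_j$, with $\lambda=1$, and with $Z_0=-u_*$. Then $A_n$ is a bounded self-adjoint operator on $\ell^2$ with $A_n\succeq I$. Its diagonal entries are $1+\sigma_i^2\langle e_i,U_ne_i\rangle$.

Up to a constant, the objective is $\langle u,A_nu\rangle-2\langle u,A_nu_*+Z_n\rangle$, so its unique minimizer is $u_*+A_n^{-1}Z_n$. The left side of \eqref{eq:inf} is therefore
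\[
Q_n:=\langle Z_n,A_n^{-1}Z_n\rangle=\sup_{u\in\ell^2}\big\{2\langle u,Z_n\rangle-\langle u,A_nu\rangle\big\}.
\]
Let $Q_{n,m}$ be the same supremum over vectors supported on the first $m$ coordinates. The expression in braces is continuous in $u$, so $Q_{n,m}\uparrow Q_n$ as $m\to\infty$.

The first $m$ coordinates of the $V_j$ and the leading $m\times m$ blocks of the $G_j$ satisfy the hypotheses of Lemma~\ref{lem:key}, by the argument following \eqref{eq:V}. For these truncations, with $Z_0$ truncated likewise, the left side of \eqref{eq:key} is $Q_{n,m}$. Hadamard's inequality states that the determinant of a positive definite matrix is at most the product of its diagonal entries. Together with the lemma, it shows that the event
\[
\mathcal E_m:=\{Q_{n,m}\text{ is at most the right side of \eqref{eq:inf} for every }n\ge1\}
\]
has probability at least $1-\delta$. These events decrease with $m$, so their intersection also has probability at least $1-\delta$. On the intersection, \eqref{eq:inf} holds for every $n$.
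\end{proof}

\end{document}
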